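# The Hardness of Finding the Narrowest Univariate Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**—Deciding whether a single-hidden layer network of given width can fit a data set exactly is NP-hard for two-dimensional inputs. For one-dimensional inputs the classical results are positive: the problem is easy for ReLU networks with a skip connection and for sums of complex exponentials. This paper shows that the univariate problem is nevertheless NP-hard, even for equally spaced inputs. The result holds for the truncated power activation $\max\{0,x\}^k$ of every fixed degree $k\ge5$, and for the exponential and sine activations. In particular, interpolation by a spline with the fewest knots is NP-hard. The same reduction shows that it is NP-hard to compute the real Waring rank of a binary form, or the smallest real diagonal state-space model with a given impulse response. For truncated powers we complement the hardness with a polynomial-time approximation scheme for the minimum width.

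**Index Terms**—neural networks, activation functions, splines, computational complexity, moment problems

## I. Introduction

A single-hidden layer network with $N$ neurons can interpolate any $N$ data points, provided its activation function is continuous and not a polynomial [1]. A particular data set may need far fewer neurons, and the narrowest interpolating network is a natural target for sparse learning and compression [2], [3]. Finding it is NP-hard for the ReLU with two inputs [4]. With one input, however, a linear scan suffices for the ReLU with a skip connection [2]. For sums of complex exponentials on a grid, the methods of Prony and Sylvester reduce the problem to linear algebra [5], [6]. This leaves open whether exact training is tractable in dimension one for other activation functions. We show that in general it is not, unless P = NP.

We consider networks $f:\mathbb R\to\mathbb R$ of the form

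$$f(x)=\sum_{j=1}^K v_j\,\rho(w_jx-b_j)+c(x), \tag{1}$$

where $K$ is the *width* and all parameters are real and unconstrained. For the *truncated power* $\rho_k(x)=\max\{0,x\}^k$, the term $c$ is a trainable polynomial of degree at most $k$. For $\rho=\exp$ and $\rho=\sin$, it is a trainable constant.

In each case, fitting data on a grid leads to a moment problem for a measure with $K$ real atoms. The difficulty comes from the requirement that the atoms be real. We exhibit five moments that three real atoms can match in essentially only two ways, which give opposite values to the next moment. Many shrunken copies of this configuration interact almost linearly, and one further measurement reads off a signed sum of their choices.

### A. Contributions

Our main result, Theorem 11, states that deciding whether a network of width $K$ interpolates equally spaced univariate data is NP-hard for $\rho_k$ with any fixed $k\ge5$, for $\exp$, and for $\sin$. The hard instances separate zero training error from a positive infimum. Hence the optimal training error cannot be approximated within any factor in polynomial time, unless P = NP.

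Corollary 13 gives the consequences for real Waring rank and for diagonal state-space models. Theorem 14 shows that for every truncated power the minimum width can be approximated within any fixed factor larger than one.

The reduction uses labels with polynomially many bits, so we do not prove strong NP-hardness. It also does not cover the degrees $k=2,3,4$.

### B. Related work

Hardness of training goes back to [7], and the reductions for ReLU networks in [8] use a growing input dimension. The question of fixed dimension was raised in [9]. The closest result to ours is that of Froese and Hertrich [4], who prove that exact ReLU training is NP-hard in dimension two. Their choices are encoded in the directions of lines in the plane, and they remark that smooth activations probably need different techniques.

Univariate networks with power activations are free-knot splines [10], [11], an identity that we use below. Sparsest univariate ReLU fits are studied in [2], [3]. Sparse approximation is NP-hard when the dictionary is part of the input [12]. Here the dictionary is fixed by the activation function, so the labels must carry the whole instance.

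The complex Waring rank of a binary form can be computed in polynomial time [5], [6], while symmetric rank is NP-hard when the number of variables grows [13]. The real rank of binary forms is studied in [14], [15], and to our knowledge its complexity was not known. Our five moments correspond to a quartic near the boundary between real ranks three and four, which is described in [14]. The expressive gap between real and complex diagonal state-space models is studied in [16].

## II. Preliminaries

**Definition 1.** An instance of *exact training* for $\rho$ consists of an integer $K$ and rational labels $y_x$, written in binary, at finitely many consecutive integers $x$. The question is whether some network (1) of width $K$ satisfies $f(x)=y_x$ at all of these inputs.

**Proposition 2** ([10, Sec. III]; see also [11]). *For $k\ge1$, the networks (1) of width $K$ with activation $\rho_k$ are exactly the continuous functions $f$ whose distributional derivative $\mathrm D^{k+1}f$ is a linear combination of at most $K$ Dirac impulses.*

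A *cell* is an open interval $(j,j+1)$ with $j\in\mathbb Z$. Let $B_l$ be the B-spline of degree $k$ with knots $l-k,\dots,l+1$ and unit integral. It is positive on $(l-k,l+1)$, zero elsewhere, and equal to $(t-l+k)^k/k!$ on the first cell of its support. With $\Delta$ denoting the forward difference,

$$\Delta^{k+1}f(l-k)=\int B_l\,d\mu,\qquad \mu=\mathrm D^{k+1}f. \tag{2}$$

**Definition 3.** Let $V$ be a finite-dimensional space of continuous functions on $\mathbb R$. A linear functional on $V$ is *$K$-atomic* if it is a real linear combination of at most $K$ evaluations at real points, called its *atoms*.

**Example 4.** Let $k=1$. An atom contributes to at most two consecutive differences in (2), with a common sign, and it can produce any two such values. Each nonzero difference needs an atom of its own sign. The minimum width is therefore $\sum\lceil r/2\rceil$, where $r$ runs over the lengths of the maximal runs of positive or of negative second differences.

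We need the following classical facts. Zero entries are ignored when counting sign changes.

**Proposition 5** ([17, Chs. IX, XI, XIII], [18]).

1. *(Schoenberg–Whitney) If $l_1<\dots<l_M$, $z_1<\dots<z_M$, and $B_{l_i}(z_i)\neq0$ for all $i$, then the matrix $[B_{l_i}(z_j)]$ is nonsingular. For consecutive indices, this remains true if noninteger points are repeated up to $k+1$ times, with repetitions standing for successive derivatives.*
2. *On the cell $(j,j+1)$, the functions $B_j,\dots,B_{j+k}$ form a basis of the polynomials of degree at most $k$.*
3. *(Knot insertion) Expand $\sum_l\beta_lB_l$ in the Bernstein basis of degree $k$ on each cell. The total number of sign changes in these expansions is at most the number of sign changes of $(\beta_l)$.*

We also use the lemma behind Descartes' rule of signs. Let $\psi\neq0$ be written in the Bernstein basis of degree $e$ on a cell, and let $z$ lie in that cell. Then $(t-z)\psi$, written in the Bernstein basis of degree $e+1$, has at least one more sign change than $\psi$.

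## III. Moment Problems with Real Atoms

We reduce from the NP-complete problem PARTITION [19]. Given positive integers $a_0,\dots,a_{n-1}$, it asks for signs $\sigma_m\in\{\pm1\}$ with $\sum_m\sigma_ma_m=0$.

Fix $k\ge5$. Throughout this section, $V$ is one of the two spaces

$$\mathcal S=\operatorname{span}\{B_0,\dots,B_{5n}\},\qquad \mathcal P=\operatorname{span}\{1,t,\dots,t^{5n}\}.$$

For $\phi\in V$, let $\|\phi\|$ be the largest modulus of a coefficient in the displayed basis, and put $\phi^{[i]}=\phi^{(i)}/i!$.

The construction has a small parameter $h>0$. We write $\mathcal O(X)$ for a quantity of modulus at most $2^{P(S)}X$, where $S$ is the bit length of the PARTITION instance and $P$ is a polynomial depending only on $k$. The implied factor never depends on $h$. For polynomials the notation applies to each coefficient. The proofs require a fixed finite number of bounds of the form $2^{P(S)}h^{1/4}\le1$. We therefore take $h=2^{-P_0(S)}$ for a sufficiently large fixed polynomial $P_0$ with integer coefficients.

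### A. A binary choice

Put

$$\epsilon=\frac1{2\sum_m a_m},\qquad \tau=3+\epsilon,\qquad \kappa=1+\frac\epsilon2+\frac{\epsilon^2}{24},\qquad \xi=(3\tau-1)\sqrt\kappa .$$

Define a functional $\Lambda$ on polynomials in $u$ by

$$\big(\Lambda(1),\Lambda(u),\dots,\Lambda(u^4)\big)=(3,0,-1,0,\tau),\qquad \Lambda(u^i)=0\quad(i\ge5).$$

For $G=g_3u^3+g_2u^2+g_1u+g_0$ we have

$$\Lambda(G)=3g_0-g_2,\qquad \Lambda(uG)=\tau g_3-g_1. \tag{3}$$

The monic cubics for which both values vanish are

$$F_\lambda(u)=u^3-3\lambda u^2+\tau u-\lambda .$$

Direct expansion gives

$$\Lambda(u^2F_\lambda)=-(3\tau-1)\lambda, \tag{4}$$

$$\operatorname{disc}F_\lambda=-108(\lambda^2-\kappa)^2+\frac{\epsilon^3(3\tau-1)}{16}. \tag{5}$$

Thus $F_\lambda$ has only real roots exactly when $\lambda$ lies in one of two short intervals, near $1$ and near $-1$.

**Lemma 6.** *There are absolute constants $\delta>0$ and $C$ with the following properties.*

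1. *Every vector within distance $\delta\epsilon^3$ of $(3,0,-1,0,\tau,\pm\xi)$ is the vector of moments of orders $0,\dots,5$ of a signed measure $\nu$ on three points of $[-C,C]$. All moments of $\nu$ depend continuously on the vector, and $|\int u^i\,d\nu|\le C^{i+1}$.*
2. *Let $G$ be a product of three real factors $\alpha u+\beta$, each with $|\alpha|+|\beta|=1$. If $|\Lambda(G)|\le\delta$ and $|\Lambda(uG)|\le\delta$, then $|g_3|\ge\delta$.*

*Proof.* The $3\times3$ Hankel matrix of $(3,0,-1,0,\tau)$ has determinant $1-3\tau$. Hence a nearby moment vector determines a unique monic cubic $F$ such that the associated functional annihilates $F$, $uF$ and $u^2F$. This cubic depends on the vector with an absolute Lipschitz constant.

At the two given vectors, $F=F_{\pm\sqrt\kappa}$ by (3) and (4), and its discriminant is at least $\epsilon^3/2$ by (5). For small $\delta$, the cubic therefore has three distinct, bounded real roots. Place weights at these roots to match the moments of orders $0,1,2$. The moments of the resulting measure satisfy the linear recurrence with characteristic polynomial $F$. This gives the prescribed moments of orders $3,4,5$, as well as the continuity and the growth bound.

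Suppose the second claim failed for every $\delta$. By compactness, with $\tau\in[3,4]$, some such product $G$ would satisfy $g_3=\Lambda(G)=\Lambda(uG)=0$. By (3), it would be a nonzero multiple of $3u^2+1$, which does not factor over $\mathbb R$. ∎

### B. The instance

For $m=0,\dots,n-1$, let $I_m=(5m,5m+1)$, and call its midpoint $s_m=5m+\frac12$ a *site*. For each $m_0$, the $5n+1$ functionals

$$\phi^{[i]}(s_m)\quad(0\le i\le4,\ 0\le m<n),\qquad \phi^{[5]}(s_{m_0}) \tag{6}$$

form a basis of the dual of $V$. For $\mathcal P$ this is Hermite interpolation. For $\mathcal S$, list the points in order with their repetitions, indexed by $l=0,\dots,5n$. The $l$th point is $s_{\lfloor l/5\rfloor}$ or $s_{\lfloor (l-1)/5\rfloor}$. It lies in $(l-k,l+1)$ because $k\ge5$, so Proposition 5.1 applies.

Consequently there is a unique $\phi^*\in V$ that vanishes to order five at every site and has $\phi^{*[5]}(s_0)=1$. Moreover, all the numbers $\gamma_m=\phi^{*[5]}(s_m)$ are nonzero. Put $\omega_m=a_m/\gamma_m$ and define

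$$L(\phi)=h^{-5}\sum_{m=0}^{n-1}\omega_m\,\Lambda\big(\phi(s_m+hu)\big),\qquad \phi\in V. \tag{7}$$

Here $\phi(s_m+hu)$ is the polynomial in $u$ obtained from the piece of $\phi$ on $I_m$.

The matrices of the bases (6) are rational, independent of $h$, and of polynomial bit size. Their inverses, and the numbers $\omega_m$ and $1/\omega_m$, are therefore $\mathcal O(1)$. The values of $L$ on the basis of $V$ are rational and computable in polynomial time.

**Lemma 7.** *If the PARTITION instance has a solution, then $L$ is $3n$-atomic, with all atoms in $(0,5n)$.*

*Proof.* Let $\sum_m\sigma_ma_m=0$. Introduce $5n+1$ unknowns, namely $\eta_{m,i}$ for $i\le4$ and $\eta_{0,5}$, and put $\eta_{m,5}=0$ for $m>0$. Let $\nu_m$ be the measure of Lemma 6.1 with moments

$$\Lambda(u^i)+h^{5-i}\eta_{m,i}\quad(i\le4),\qquad \sigma_m\xi+\eta_{m,5}\quad(i=5).$$

We check below that these lie in the permitted range. Define the $3n$-atomic functional

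$$L_\eta(\phi)=h^{-5}\sum_m\omega_m\int\phi(s_m+hu)\,d\nu_m(u).$$

Its atoms lie in the cells $I_m$. Taylor expansion gives $L_\eta-L=A\eta+E+R_\eta$, where

$$(A\eta)(\phi)=\sum_m\omega_m\sum_{i\le5}\eta_{m,i}\,\phi^{[i]}(s_m),\qquad E(\phi)=\xi\sum_m\sigma_m\omega_m\phi^{[5]}(s_m).$$

The remainder $R_\eta$ collects the terms of order at least six. By Lemma 6.1 it is continuous in $\eta$ and has norm $\mathcal O(h)$.

By (6), the map $A$ is invertible with $\|A^{-1}\|=\mathcal O(1)$. Let $\eta^0=-A^{-1}E$, so that $\eta^0=\mathcal O(1)$. Evaluating $A\eta^0+E=0$ at $\phi^*$ gives

$$a_0\eta^0_{0,5}=-\xi\sum_m\sigma_ma_m=0.$$

On the cube $\|\eta-\eta^0\|_\infty\le\sqrt h$, all moment perturbations are thus $\mathcal O(\sqrt h)$, and Lemma 6.1 applies. The continuous map $\eta\mapsto\eta^0-A^{-1}R_\eta$ sends this cube into itself. By Brouwer's theorem it has a fixed point, at which $L_\eta=L$. ∎

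### C. Test functions

For the converse we must handle atoms at arbitrary locations with arbitrarily large weights. We do so by applying $L$ to functions that vanish at all the atoms. The next lemma provides such splines, with a bound that does not depend on the distances between the zeros.

**Lemma 8.** *Let $z_p<\dots<z_q$ be nonintegers with*

$$l-k+\tfrac12\le z_l\le l+\tfrac12\qquad(p\le l\le q). \tag{8}$$

*Fix an index $r\in[p,q]$, and let $I=(j,j+1)$ be the cell containing $z_r$. There is a spline $\phi=\sum_{l=p}^q\beta_lB_l$ with $\max_l|\beta_l|=1$ that vanishes at every $z_l$ with $l\neq r$, and that factors on $I$ as*

$$\phi(t)=\psi(t)\prod_{l\neq r,\ z_l\in I}(t-z_l),\qquad |\psi(j+\tfrac12)|\ge C_k^{-(q-p+1)},$$

*where $C_k$ depends only on $k$.*

*Proof.* Suppose $z_l<l+1-k$ for some $l<r$. Then $B_{l+1},\dots,B_q$ vanish at $z_p,\dots,z_l$, and we may replace $p$ by $l+1$. Likewise, if $z_l>l$ for some $l>r$, we may replace $q$ by $l-1$. After these reductions, $B_l$ and $B_{l+1}$ are both positive at $z_l$ for $l<r$. Similarly, $B_{l-1}$ and $B_l$ are both positive at $z_l$ for $l>r$.

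Choose $\phi$ with the $q-p$ prescribed zeros and $\max_l|\beta_l|=1$. By Proposition 5.1, deleting any one B-spline leaves a nonsingular system, so $\beta_p,\dots,\beta_q$ are all nonzero. Hence $\phi$ is a nonzero polynomial on each cell of $(p-k,q+1)$.

By Proposition 5.3, the Bernstein expansions of $\phi$ have at most $q-p$ sign changes in total. By Descartes' lemma, the prescribed zeros already account for $q-p$ of them. On each cell, the quotient of $\phi$ by its prescribed linear factors therefore has no Bernstein sign change. In particular, all prescribed zeros are simple. Since every Bernstein polynomial of degree at most $k$ is at least $2^{-k}$ at the midpoint,

$$|\psi(j+\tfrac12)|\ge2^{-k}\sup_I|\psi|\ge2^{-k}\sup_I|\phi|. \tag{9}$$

Set $\beta_i=0$ outside $[p,q]$. We claim that, for a constant $C'\ge1$ depending only on $k$,

$$|\beta_l|\le C'\max_{l-k\le i<l}|\beta_i|\qquad(j+k<l\le q). \tag{10}$$

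Suppose this fails for a sufficiently large $C'$. At $t_0=l-k+\frac14$ the term $\beta_lB_l$ then dominates, and $\phi(t_0),\dots,\phi^{(k)}(t_0)$ all have the sign of $\beta_l$. By (8) we have $r\le j+k<l$. Thus $\phi$ changes sign at the $q-l+1$ points $z_l,\dots,z_q$, all of which exceed $t_0$.

Let $i<k$, and suppose $\phi^{(i)}$ alternates strictly in sign at points $t_0<t_1<\dots<t_e<q+1$. Put $t_{e+1}=q+1$, where $\phi^{(i)}$ vanishes. In each interval $(t_a,t_{a+1})$, the derivative $\phi^{(i+1)}$ somewhere has the sign opposite to that of $\phi^{(i)}(t_a)$. Together with its sign at $t_0$, this gives $e+1$ sign changes.

It follows that $\phi^{(k)}$ has at least $q-l+k+1$ sign changes on $[t_0,q+1)$. But it is constant on each of the $q-l+k+1$ cells that meet this interval. This contradiction proves (10).

Condition (8) is symmetric under reflection, so the mirror image of (10) holds for $l<j$. Hence

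$$1=\max_l|\beta_l|\le (C')^{q-p}\max_{j\le l\le j+k}|\beta_l|.$$

By Proposition 5.2, the last maximum is at most a constant multiple of $\sup_I|\phi|$. Combining this with (9) completes the proof. ∎

Now let $T$ be any set of $3n$ nonintegers, none equal to any $s_m$ or $s_m+h$. Put $T_m=T\cap I_m$. We call the $5n$ points of

$$Z=T\cup\{s_m,\ s_m+h:\ 0\le m<n\}$$

the *nodes*.

**Lemma 9.** *There is a nonempty set $M\subseteq\{0,\dots,n-1\}$ with the following properties.*

1. *We have $\sum_{m\in M}|T_m|\le3|M|$, with strict inequality unless $|M|=n$.*
2. *For each $m\in M$ and $z^*\in\{s_m,s_m+h\}$, some $\phi\in V$ with $\|\phi\|\le1$ vanishes on $Z\setminus\{z^*\}$ and on all cells $I_{m'}$ with $m'\notin M$. On $I_m$ it factors as*
$$\phi(t)=\psi(t)\prod_{z\in (Z\cap I_m)\setminus\{z^*\}}(t-z),\qquad \frac1{\psi(s_m)}=\mathcal O(1).$$

*Proof.* For $V=\mathcal P$, let $M$ contain all indices and take

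$$\phi(t)=\prod_{z\in Z\setminus\{z^*\}}\frac{t-z}{1+|z|}.$$

A node outside $I_m$ is at distance at least $\frac12$ from $s_m$. So every node contributes a factor of modulus at least $1/(10n+3)$ to $\psi(s_m)$.

Now let $V=\mathcal S$. A *window* is a nonempty integer interval $[p,q]\subseteq[0,5n-1]$. Call it *light* if $(p-k,q+1)$ contains at most $q-p+1$ nodes. Call it *exempt* if it equals $[0,5m-1]$ with $0<m<n$. The full window is light and not exempt. Choose a window $[p,q]$ that is minimal under inclusion with these two properties, and put $J=(p-k,q+1)$.

For $0\le l<5n$, the interval $(l-k,l+1)$ contains the cell $I_{\lfloor l/5\rfloor}$ and hence two nodes. Thus $p<q$. The window $[p+1,q]$ is not light, so $J$ contains exactly $q-p+1$ nodes. Label them $z_p<\dots<z_q$. We verify (8).

For $l<q$, the window $[l+1,q]$ is not light, which gives $z_l>l+1-k$. Also $z_q\ge s_{\lfloor q/5\rfloor}\ge q-\frac72$. This proves the lower bounds.

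For the upper bounds, first note that $z_p\le s_{\lfloor p/5\rfloor}\le p+\frac12$. If $l>p$ and $[p,l-1]$ is not exempt, then it is not light, so $z_l<l$. If it is exempt, then $l=5m$, and the preceding case gives $z_{l-1}<l-1$. Since $s_m$ is a node in $J$, we get $z_l\le s_m=l+\frac12$.

Let $M=\{m:I_m\subset J\}$. The splines given by Lemma 8 vanish outside $J$, so the second property holds.

The set $M$ contains $\lfloor l/5\rfloor$ for every $l\in[p,q]$. If $p>0$, it also contains $\lfloor(p-1)/5\rfloor$, because $k\ge5$. Hence $q-p+1\le5|M|$, and equality forces $[p,q]=[0,5|M|-1]$. As the window is not exempt, equality forces $|M|=n$. The first property follows, since $J$ contains exactly $q-p+1-2|M|$ points of $T$. ∎

### D. Correctness of the reduction

**Theorem 10.** *Let $V=\mathcal P$, or let $V=\mathcal S$ with $k\ge5$. If the PARTITION instance has a solution, then $L$ is $3n$-atomic with atoms in $(0,5n)$. Otherwise, $L$ is not even a limit of $3n$-atomic functionals.*

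*Proof.* The first claim is Lemma 7. Suppose $L$ is a limit of $3n$-atomic functionals. Take a close approximation, add atoms of weight zero if needed, and perturb the atoms slightly. We obtain a set $T$ as above such that

$$|L(\phi)|\le h\|\phi\|\qquad\text{whenever }\phi\in V\text{ vanishes on }T. \tag{11}$$

*Step 1: Each site has three atoms within distance $h/\delta$.* Define

$$\pi_m=\prod_{t\in T_m}\big(h+|t-s_m|\big),\qquad H_m(u)=\frac1{\pi_m}\prod_{t\in T_m}(s_m+hu-t).$$

Each factor of $\pi_m$ lies in $[h,1]$. The polynomial $H_m$ is a product of factors $\alpha u+\beta$ with $|\alpha|+|\beta|=1$, so its coefficients have modulus at most one.

Let $M$ be given by Lemma 9, and choose $m\in M$ maximizing $\pi_m$. Some $m'\in M$ has $|T_{m'}|\le3$, so $\pi_m\ge h^3$.

For $\theta\in\{0,1\}$, take the test function of Lemma 9 with $z^*=s_m+(1-\theta)h$. Dividing a polynomial by a monic factor whose roots lie in a given cell keeps its Taylor coefficients at the midpoint $\mathcal O(1)$. Therefore

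$$\phi(s_m+hu)=h\pi_m\big[\psi(s_m)(u-\theta)H_m(u)+\mathcal O(h)\big].$$

For every other $m'\in M$, the function $\phi$ vanishes at both $s_{m'}$ and $s_{m'}+h$, so

$$\phi(s_{m'}+hu)=\mathcal O(h^2\pi_{m'}).$$

Sites outside $M$ contribute nothing to (7). Now substitute in (7), and use (11), $\pi_{m'}\le\pi_m$ and $\pi_m\ge h^3$. This gives $\Lambda((u-\theta)H_m)=\mathcal O(h)$ for both values of $\theta$. Thus

$$\Lambda(H_m)=\mathcal O(h),\qquad \Lambda(uH_m)=\mathcal O(h). \tag{12}$$

Let $u_1,u_2,\dots$ be the roots of $H_m$ in order of increasing modulus, so that $\pi_m=\prod_i h(1+|u_i|)$. If there is a fourth root, then

$$h^3\le\pi_m\le\big(h(1+|u_4|)\big)^4,$$

and so $1+|u_4|\ge h^{-1/4}$. All factors of $H_m$ after the third are therefore $\pm1+\mathcal O(h^{1/4})$.

Let $G$ be the product of the first three factors, where a missing factor is taken to be $1$. By (12), both $\Lambda(G)$ and $\Lambda(uG)$ are $\mathcal O(h^{1/4})$. Lemma 6.2 shows that no factor is missing and that $\prod_{i\le3}(1+|u_i|)\le1/\delta$. Hence $\pi_m\le h^3/\delta$.

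By maximality, $\pi_{m'}\le h^3/\delta<h^2$ for all $m'\in M$, which forces $|T_{m'}|\ge3$. Lemma 9.1 now gives $|M|=n$ and $|T_{m'}|=3$ for every $m'$. Moreover, $h^3\le\pi_{m'}\le h^3/\delta$, so all atoms are within $h/\delta$ of their sites.

*Step 2: Each site chooses a sign.* All the $\pi_m$ are now comparable, so the derivation of (12) applies to every $m$. Let $Q_m$ be the monic cubic proportional to $H_m$, and put $\lambda_m=-Q_m(0)$. By (3) and (12),

$$Q_m=F_{\lambda_m}+\mathcal O(h).$$

The roots of $Q_m$ are real and bounded, so its discriminant is nonnegative. Then (5) gives $108(\lambda_m^2-\kappa)^2\le\epsilon^3$. Consequently $|\lambda_m^2-1|\le\epsilon$, and there is a sign $\sigma_m$ with $|\lambda_m-\sigma_m|\le\epsilon$.

*Step 3: The signs solve the instance.* The divided differences of orders $0,\dots,4$ at the five nodes in $I_m$ differ from the functionals $\phi^{[i]}(s_m)$ by $\mathcal O(h)$. Perturbing the basis (6) with $m_0=0$, we find $\phi=\phi^*+\mathcal O(h)$ in $V$ that vanishes at all the nodes. Dividing out the five zeros in $I_m$ gives

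$$\phi(s_m+hu)=h^5\big[\gamma_m\,u(u-1)F_{\lambda_m}(u)+\mathcal O(h)\big].$$

By (4), (7) and $\Lambda(uF_{\lambda_m})=0$,

$$L(\phi)=-(3\tau-1)\sum_ma_m\lambda_m+\mathcal O(h).$$

Now (11) yields $\sum_ma_m\lambda_m=\mathcal O(h)$. Hence

$$\Big|\sum_m\sigma_ma_m\Big|\le\epsilon\sum_ma_m+\mathcal O(h)<1.$$

The sum on the left is an integer, so it is zero. ∎

## IV. Neural Network Training and Minimum Width

Theorem 10 transfers directly to networks.

**Theorem 11.** *Let $\rho$ be $\rho_k$ for a fixed $k\ge5$, or $\exp$, or $\sin$. Exact training for $\rho$ is NP-hard. More precisely, it is NP-hard to distinguish data that a network of width $K$ interpolates from data on which the infimum of the squared error over such networks is positive.*

*Proof.* Put $K=3n$. In each case we define the labels so that certain linear combinations of them are the values of $L$ on a basis of $V$. We then check that the same combinations of the outputs of any network of width $K$ define a $K$-atomic functional. If the infimum of the error is zero, then $L$ is a limit of such functionals, and PARTITION has a solution by Theorem 10. Conversely, a solution gives a representation $L=\sum_j\mu_j\delta_{t_j}$ with $t_j\in(0,5n)$, from which we build an interpolating network.

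*Truncated powers.* Take $V=\mathcal S$ and the inputs $-k,\dots,5n+1$. Define the labels by

$$y_{-k}=\dots=y_0=0,\qquad \Delta^{k+1}y_{l-k}=L(B_l)\quad(0\le l\le5n).$$

By Proposition 2 and (2), every network defines a $K$-atomic functional. Conversely, the network $\sum_j\mu_j\rho_k(x-t_j)/k!$ vanishes for $x\le0$ and has the prescribed differences, so it interpolates.

*Exponential.* Take $V=\mathcal P$ and the inputs $0,\dots,5n+1$. Define

$$y_0=0,\qquad y_{l+1}-y_l=L\big((t+2)^l\big)\quad(0\le l\le5n).$$

The first differences of a neuron are proportional to $(e^{w_j})^l$, which corresponds to an atom at $e^{w_j}-2$. Conversely, the network $\sum_j\mu_j\big((t_j+2)^x-1\big)/(t_j+1)$ interpolates.

*Sine.* Take $V=\mathcal P$ and the inputs $-5n-1,\dots,5n+1$. Let $\mathsf T_l$ be the Chebyshev polynomials. Define even labels by

$$y_0=0,\qquad y_{l+1}-2y_l+y_{l-1}=L\big(\mathsf T_l(t/(5n))\big)\quad(0\le l\le5n).$$

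The even part of a neuron is a multiple of $\cos(w_jx)$. Its second differences are proportional to $\mathsf T_l(\cos w_j)$, which corresponds to an atom at $5n\cos w_j$. Conversely, choose $w_j$ with $\cos w_j=t_j/(5n)\in(0,1)$. Then the network

$$\sum_j\mu_j\,\frac{\cos(w_jx)-1}{2(\cos w_j-1)}$$

interpolates.

In all three cases the labels are rational and computable in polynomial time. ∎

**Remark 12.** The interpolating network for $\rho_k$ has $c=0$, so the theorem holds with or without the polynomial term. With that term, it also holds for every activation equal to $\alpha x^k$ for $x<0$ and $\beta x^k$ for $x\ge0$, where $\alpha\neq\beta$ and $k\ge5$. These activations generate the same functions at each width.

**Corollary 13.** *The following problems are NP-hard.*

1. *Given a binary form of degree $D$ with rational coefficients, decide whether it is a real linear combination of $K$ $D$th powers of real linear forms. The same holds for deciding whether it is a limit of such combinations.*
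2. *Given rational $y_0,\dots,y_{N-1}$, decide whether $y_l=\mathbf c^{\mathsf T}\mathbf A^l\mathbf b$ for all $l$, for some real diagonal $K\times K$ matrix $\mathbf A$ and real vectors $\mathbf b,\mathbf c$. The diagonal entries may be unrestricted or confined to $(0,1)$.*

*Proof.* Apply Theorem 10 with $V=\mathcal P$ and $K=3n$. For the first problem, take the form $L\big((X+tY)^{5n}\big)$, whose coefficients determine $L$. Every multiple of a $5n$th power of a real linear form is a limit of multiples of powers $(X+tY)^{5n}$, so both versions follow. For the second problem, take $y_l=L\big((t/(5n))^l\big)$ for $0\le l\le5n$. ∎

For truncated powers, a small proportional excess of neurons removes the hardness.

**Theorem 14.** *Fix integers $k,r\ge1$. There is a polynomial-time algorithm that, given rational data with distinct inputs, returns an interpolating $\rho_k$ network with real algebraic parameters whose width is at most $1+k/r$ times the minimum.*

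*Proof.* By Proposition 2, the width is the number of knots of a spline of degree $k$. We can test in polynomial time whether consecutive data admit an interpolant with a given number of knots less than $r$. To do so, enumerate the gaps between inputs that contain the knots. Each placement gives a polynomial system with a bounded number of variables and bounded degree, which can be solved over the reals in polynomial time [20].

Scan the data from the left, splitting them into maximal blocks that need at most $r-1$ knots. Suppose there are $g$ blocks, and the last needs exactly $r'$ knots. Any $k+1$ distinct translates of $x^k$ span the polynomials of degree at most $k$. Neighboring interpolants can therefore be joined using $k+1$ knots in the gap between their blocks. The resulting width is at most $(g-1)(r+k)+r'$.

By maximality, any interpolant has at least $r$ knots strictly between the first input of a block and the first input of the next block. It also has at least $r'$ knots strictly inside the last block. These intervals are disjoint, so the minimum width is at least $(g-1)r+r'$. ∎

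## V. Conclusion & Future Work

We have shown that exact training is NP-hard for networks with one input, one output and one hidden layer, on equally spaced data. A single reduction covers truncated powers of degree at least five, the exponential and the sine, and it also shows that the real rank of binary forms is NP-hard. For truncated powers, the minimum width can nevertheless be approximated within any fixed factor larger than one.

Our binary choice is visible only in the moment of order five, which explains the restriction $k\ge5$. The complexity for $k=2,3,4$ remains open. It is also open whether the problem is strongly NP-hard, and whether exponential and sine networks admit an approximation scheme for the minimum width.
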